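# Selecting Computations: A Short Proof of the Finite Sampling Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for each simulation of an action must decide when it has simulated enough. Hay, Russell, Tolpin and Shimony showed that, when a Bernoulli arm with a uniform prior is compared with a known value $\lambda$ at cost $c$ per simulation, the optimal policy stops once the number of simulations reaches $\lambda(1-\lambda)/c-3$. Their proof analyzes a myopic policy and then transfers the conclusion to the optimal one. We give a direct proof of a few lines. The expected regret of acting immediately is a fraction whose numerator never decreases and whose denominator grows by one per simulation. Past the threshold, therefore, no sequence of outcomes reduces the regret by more than it costs. The proof uses no auxiliary policy, transition probabilities, Bellman equation or optional stopping theorem, and it gives a stronger, state-dependent stopping rule.

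## 1 Introduction

Many decision procedures, from simulation experiments to game-playing programs, estimate the value of their options by sampling before committing to one. Because samples are costly, how many to take is a decision problem in its own right, the *metalevel* problem (Matheson, 1968; Russell and Wefald, 1991). Hay et al. (2012) formulate it as a Bayesian selection problem. They show that in general an optimal policy can sample for arbitrarily long, but that for a Bernoulli arm with a uniform prior there is a deterministic bound. This finite sampling bound, their Theorem 10, is our subject. It reduces an infinite decision process to a finite one, and it underlies the computation of their blinkered policy.

Their proof has two stages. The first computes the expected benefit of one more sample and maximizes it over the posterior mean. The second invokes a general theorem: if one-step look-ahead stops throughout a set of states that cannot be left, so does the optimal policy. This is a form of the *monotone case* argument of optimal stopping (Chow et al., 1971; Ferguson, Chapter 5), and it is the simplest earlier route to the bound that we know. Hay (2016) develops the theory at greater length.

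A separate line of work in statistics asks when a Bayes sequential procedure is *truncated*. Sufficient conditions go back to Wald (1950) and Blackwell and Girshick (1954), and were sharpened by Ray (1965).[^1] Binomial sampling with linear losses was studied by Moriguti and Robbins (1962) and Lindley and Barnett (1965), and comparison with a known standard by Xie and Frazier (2013).

Our proof begins with a standard step, replacing utility by regret (Raiffa and Schlaifer, 1961; see Tuisov, 2026, for a recent metalevel treatment). The expected regret of acting at once is the value of perfect information (Howard, 1966), which Hay et al. themselves use to bound the *expected* number of samples. What we add is an observation about this quantity. When regret is measured against the *realized* utilities of the arms, rather than their latent success rates, it can fall only slowly *along every sample path*. Stopping can then be compared with all other policies at once.

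Section 2 contains the whole proof. Section 3 compares it with the myopic argument. Section 4, which is not needed for the main result, applies the same inequality to several unknown arms.

[^1]: Our detailed comparison is with the proof of Hay et al. (2012) and the monotone case argument. We have not made such a comparison with the full texts of Hay (2016) or the statistical works cited here.

## 2 On when to stop sampling

We use the model of Hay et al. (2012), in which the agent chooses between a known arm and an unknown one.

**Definition 1.** *In the **one-armed Bernoulli decision process** with constant arm $\lambda\in[0,1]$ and cost $c>0$, the utilities $U_1,U_2$ and the simulation outcomes $E_1,E_2,\ldots$ are distributed as*

$$\Theta\sim\mathrm{Uniform}[0,1],\qquad U_2,E_1,E_2,\ldots\mid\Theta\overset{iid}{\sim}\mathrm{Bernoulli}(\Theta),$$

*with $U_1\sim\mathrm{Bernoulli}(\lambda)$ independent of these. At each step the agent either performs a **computation**, paying $c$ to see the next outcome, or stops and selects an arm.*

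The *state* $(s,f)$ counts the successes and failures seen so far. Write $n=s+f$. By Laplace's rule of succession, the posterior probability that $U_2=1$ is

$$\mu=\frac{s+1}{n+2}.$$

A policy may base its choices on the observed outcomes and on independent coin tosses.[^2] On stopping, it selects an arm $J$ of greatest posterior mean.

[^2]: Randomization does not raise the optimal value, as one sees by conditioning on the tosses. Hay et al. also allow simulations of arm 1. These are independent of everything else and can be replaced by free tosses, so an optimal policy never pays for one.

**Definition 2.** *The **value** of a policy $\pi$ started in state $(s,f)$ is its expected net utility*

$$V^\pi(s,f)=\mathbb{E}^\pi[\,U_J-cN\mid s,f\,],$$

*where $N$ is the number of further computations. The value is $-\infty$ if $N=\infty$ has positive probability. The **optimal policy** maximizes the value from every state, with ties resolved by stopping.*

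The *regret* of selecting arm $J$ is $\max(U_1,U_2)-U_J$. It equals 1 if the selected arm fails while the other succeeds, and 0 otherwise. Its posterior expectation is thus $(1-\lambda)\mu$ for arm 1 and $\lambda(1-\mu)$ for arm 2. Stopping in state $(s,f)$ therefore incurs expected regret

$$r(s,f)=\min\{(1-\lambda)\mu,\ \lambda(1-\mu)\}=\frac{\min\{(1-\lambda)(s+1),\ \lambda(f+1)\}}{n+2}.\tag{1}$$

The bound can be read off this formula:

**Theorem 3.** *The optimal policy stops in every state with $r(s,f)\le c\,(n+3)$. In particular, it stops whenever*

$$n\ \ge\ \frac{\lambda(1-\lambda)}{c}-3.\tag{2}$$

*Hence it performs at most $\lambda(1-\lambda)/c-3\le 1/(4c)-3$ computations, these bounds being rounded up to nonnegative integers.*

*Proof.* Let $r=r(s,f)\le c(n+3)$, and suppose that $N$ further computations, with any outcomes, lead to a state with expected regret $r'$. The numerator in Equation (1) has not decreased and the denominator has grown by $N$, so $r'\ge r\,(n+2)/(n+2+N)$. Since $N$ is either 0 or at least 1,

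$$r-r'\ \le\ \frac{Nr}{n+2+N}\ \le\ \frac{Nr}{n+3}.\tag{3}$$

Thus $r'+cN\ge r$ on every path.

The quantity $K=\mathbb{E}[\max(U_1,U_2)\mid s,f]$ does not depend on the policy. For any $\pi$ that stops with probability one, conditioning on what it has seen when it stops gives

$$V^\pi(s,f)=K-\mathbb{E}^\pi[\,r'+cN\mid s,f\,]\ \le\ K-r.$$

All other policies have value $-\infty$. As $K-r$ is the value of stopping at once, stopping is optimal.

Finally, $r\le\lambda(1-\lambda)\le 1/4$ in every state: use the first entry of the minimum in (1) if $\mu\le\lambda$, and the second otherwise. So (2) implies $r\le c(n+3)$. □

The argument does not presuppose that an optimal policy exists. It shows that stopping is optimal outside a finite set of states, on which backward induction then supplies the policy. It also applies to any $\mathrm{Beta}(a,b)$ prior: replace $s+1$, $f+1$ and $n+2$ by $s+a$, $f+b$ and $n+a+b$, and the 3 in (2) becomes $a+b+1$.

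Condition (2) is exactly the stopping condition obtained by Hay et al. in their Equation (5). Their statement leaves the rounding implicit, but it cannot be omitted:

**Example 1** (Exactness of the threshold). *In a state with $\mu=\lambda$, the two entries in the numerator of (1) are equal. A computation increases only one of them, so either outcome lowers $r$ by exactly $\lambda(1-\lambda)/(n+3)$. In such a state, the optimal policy therefore stops if and only if (2) holds. For $\lambda=1/2$ and $c=1/14$, it performs one computation from the initial state, while the unrounded bound is $1/2$.*

## 3 Doing without the myopic policy

The *myopic policy* computes only if a single computation, followed by stopping, is better in expectation than stopping now. A proof based on it must average over the next outcome and maximize the resulting piecewise expression over $\mu$. It must then rule out the possibility that an adaptive run of computations pays for itself although a single one does not. That is the role of Theorem 9 of Hay et al., stated there without proof. Because the one-step estimate holds only in expectation, it has to be carried to unbounded random stopping times, by an optional stopping argument or by induction on the horizon and a passage to the limit.

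Equation (3) replaces both stages. It is an inequality between fractions, valid for every $N$ and every sequence of outcomes. How a policy chooses $N$, and how likely each outcome is, play no part in it.

The first assertion of Theorem 3 also covers states that the closed-set argument cannot reach:

**Example 2** (Stopping without closure). *Let $\lambda=1/2$ and $c=1/40$, so that (2) reads $n\ge7$. In state $(0,2)$ we have $r=1/8=c(n+3)$, so the optimal policy stops there. However, any set that contains $(0,2)$ and is closed under transitions also contains $(2,2)$. There, by Example 1, one computation gains $1/28>c$, and the myopic policy continues.*

## 4 Sampling several arms

In the full Bernoulli model there are $k\ge2$ independent arms, each distributed like arm 2 of Definition 1, and each computation simulates an arm of the agent's choice. Hay et al. (2012) remark that a finite bound holds here too, without stating one. Equation (3) gives such a bound. Let $n_i$ be the number of simulations of arm $i$ so far, and $\mu_i$ its posterior mean.

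**Theorem 4.** *An optimal policy does not simulate arm $i$ in any state where $\mu_i(1-\mu_i)<c\,(n_i+3)$. Hence it performs at most $k\max\{0,\,1/(4c)-2\}$ computations.*

*Proof.* Suppose an optimal policy $\pi$ simulates arm $i$ in such a state. From there, let it perform $N$ computations, $N_i\ge1$ of them on arm $i$. Its value is finite, so $\mathbb{E}N<\infty$. Let $\mu_i'$ be the final posterior mean of arm $i$, and $L$ the greatest final posterior mean among the other arms.

Let $\pi'$ imitate $\pi$, except that it does not simulate arm $i$. Instead it uses coin tosses to generate the outcomes of an independent copy of that arm with the same current posterior. Because the arms are independent, the imitated run has the same law as a real one, while the true posterior mean of arm $i$ remains $\mu_i$. Therefore

$$V^\pi-V^{\pi'}=\mathbb{E}[\max(\mu_i',L)-\max(\mu_i,L)-cN_i]\ \le\ \mathbb{E}(\mu_i'-\mu_i)^+-c\,\mathbb{E}N_i.\tag{4}$$

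Let $r$ and $r'$ be the initial and final values of expression (1) for the counts of arm $i$, with $\lambda$ fixed at $\mu_i$. Then $r=\mu_i(1-\mu_i)$ and $r'=\min(\mu_i,\mu_i')-\mu_i\mu_i'$, so

$$r-r'=(\mu_i'-\mu_i)^+-(1-\mu_i)(\mu_i'-\mu_i).$$

The law of total expectation gives $\mathbb{E}\mu_i'=\mu_i$. Equation (3), whose derivation did not involve $c$, now gives

$$\mathbb{E}(\mu_i'-\mu_i)^+=\mathbb{E}[r-r']\ \le\ \frac{\mu_i(1-\mu_i)}{n_i+3}\,\mathbb{E}N_i\ <\ c\,\mathbb{E}N_i.$$

By (4), $\pi'$ is strictly better than $\pi$, a contradiction. Arm $i$ is thus simulated only when $n_i\le 1/(4c)-3$, which gives the stated total. □

## 5 Conclusion

The finite sampling bound for the one-armed Bernoulli process follows from the fact that counts of successes and failures never decrease. Expressed in terms of regret, this fact limits what any sequence of computations can gain, and it yields the threshold of Hay et al. with the same constants. It also strengthens that threshold to a test that can be applied in any state: stop if the value of perfect information is at most $n+3$ times the cost of one computation.

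## References

Blackwell, D. and Girshick, M. A. (1954). *Theory of Games and Statistical Decisions*. Wiley.

Chow, Y. S., Robbins, H. and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

Ferguson, T. S. *Optimal Stopping and Applications*. Electronic text, UCLA.

Hay, N. (2016). *Principles of Metalevel Control*. PhD thesis, University of California, Berkeley.

Hay, N., Russell, S., Tolpin, D. and Shimony, S. E. (2012). Selecting computations: Theory and applications. In *Proc. UAI*. arXiv:1207.5879; also posted to arXiv in August 2014.

Howard, R. A. (1966). Information value theory. *IEEE Transactions on Systems Science and Cybernetics*, 2.

Lindley, D. V. and Barnett, B. N. (1965). Sequential sampling: Two decision problems with linear losses for binomial and normal random variables. *Biometrika*, 52.

Matheson, J. E. (1968). The economic value of analysis and computation. *IEEE Transactions on Systems Science and Cybernetics*, 4.

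Moriguti, S. and Robbins, H. (1962). A Bayes test of "$p\le1/2$" versus "$p>1/2$". *Reports of Statistical Application Research, JUSE*, 9.

Raiffa, H. and Schlaifer, R. (1961). *Applied Statistical Decision Theory*. Harvard University.

Ray, S. N. (1965). Bounds on the maximum sample size of a Bayes sequential procedure. *Annals of Mathematical Statistics*, 36.

Russell, S. and Wefald, E. (1991). *Do the Right Thing*. MIT Press.

Tuisov, A. (2026). Search as computation allocation. arXiv:2607.27871.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Xie, J. and Frazier, P. I. (2013). Sequential Bayes-optimal policies for multiple comparisons with a known standard. *Operations Research*, 61, 1174–1189.
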